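# The Price of Long Tubes: Computational Limits of Tensor Completion from Sparsely Corrupted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Ng proved that a convex program recovers an $n\times n\times n_3$ tensor of low tubal rank from a corrupted random sample of its entries. Their sample size is proportional to a joint incoherence parameter, which can exceed the standard one by a factor $n_3$ even at tubal rank one. We show that this dependence is sharp, up to logarithmic factors, for all estimators of polylogarithmic coordinate degree. In particular, for $n^{\Omega(1)}\le n_3\le n$ we construct tensors of tubal rank one and standard incoherence $1+o(1)$ on which such estimators need $\widetilde\Omega(nn_3^2)$ samples to improve on the zero tensor. In contrast, $\widetilde O(nn_3)$ samples suffice for exact recovery without corruptions, and for accurate recovery by exhaustive search with them. When $n_3\ge n^{1+\delta}$, estimators of degree $c\log^2(nn_3)$ fail even if every entry is observed. When $n_3=n^{2+\delta}$, the planted clique hypothesis rules out all polynomial-time algorithms. The main proof builds a dual certificate from the Kirkwood–Salsburg equations of statistical mechanics.

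## 1 Introduction

The t-product of Kilmer and Martin [2] treats a third-order tensor as a matrix of tubes multiplied by circular convolution. A Fourier transform splits the tensor into $n_3$ matrices, so its tubal rank and its singular value decomposition (t-SVD) are easy to compute. This suggests that recovering a tensor of low tubal rank should be about as hard as recovering $n_3$ low-rank matrices.

Jiang and Ng [1] studied robust tensor completion (RTC), in which entries are sampled at random and a constant fraction of the sample is corrupted. They showed that $O(\mu_1rnn_3\log^2(nn_3))$ samples suffice, where $r$ is the tubal rank and $\mu_1$ is the *joint* incoherence. Without corruptions, $\mu_1$ can be replaced by the *standard* incoherence $\mu_0$. They describe the joint condition as unavoidable for RTC, but prove no lower bound.

Much more depends on this condition for tensors than for matrices. A rank-one matrix with bounded $\mu_0$ has bounded $\mu_1$. A tensor of tubal rank one with $\mu_0=1$ can have $\mu_1=n_3$, and the guarantee is then empty once $n_3\ge n$. Can a better algorithm remove this factor?

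We show that no estimator of low coordinate degree can. The table gives the sample sizes, up to logarithmic factors, for our example with $r=1$, $\mu_0=1+o(1)$ and $n^{\Omega(1)}\le n_3\le n$.

| Corruptions | Method | Goal | Samples |
|---|---|---|---|
| no | convex program [1, 3] | exact recovery | $nn_3$ suffice |
| yes | exhaustive search (Theorem 4.4) | vanishing relative error | $nn_3$ suffice |
| yes | convex program [1] | exact recovery | $nn_3^2$ suffice |
| yes | polylogarithmic degree (Corollary 4.2) | improve on the zero tensor | $nn_3^2$ are **necessary** |

More generally, the example can be tuned to any polynomially large $\mu_1$, and the lower bound matches [1] throughout. The bound is unconditional for the stated class of estimators. For general polynomial-time algorithms it is evidence rather than proof, so we add a reduction from planted clique that covers longer tubes.

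Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, and Sections 5 and 6 prove them. Two concentration lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Recovery Guarantees

Zhang and Aeron [3] proved exact tensor completion under standard incoherence. Lu *et al.* [4] treated fully observed corrupted tensors under a joint condition, and [1] covers both settings. Later algorithms for RTC are reviewed in [5]. We know of no earlier computational lower bound for RTC that captures the dependence on $n_3$.

### 2.2 Computational Lower Bounds

The closest result is that of Chen [6, Theorem 3]. Assuming the hardness of planted clique, he showed that a fully observed rank-one *matrix* cannot be separated efficiently from random corruptions when $\mu_1\ge n^{1+\delta}$.

Schramm and Wein [7] developed lower bounds for estimation by low-degree polynomials, and Sohn and Wein [8] sharpened them. Coordinate degree, which allows a larger class of functions, goes back to Hopkins [9] and was developed for testing by Kunisky [10]. Low-degree bounds match the best known algorithms for many planted problems, although the general conjecture behind them has counterexamples [11].

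## 3 The t-SVD Algebraic Framework

We consider $n\times n\times n_3$ tensors and write $q=n_3$ and $N=nq$. The third index ranges over $\mathbb Z_q$. For a $q$th root of unity $\omega$, the Fourier slice of $\mathcal A$ is
$$\widehat{\mathcal A}(\omega)=\sum_k\mathcal A(:,:,k)\,\omega^k .$$
We write $\operatorname{av}$ for the average over $\omega$. A tube $x$ then satisfies $x_k=\operatorname{av}(\hat x\,\omega^{-k})$ and $\|x\|_2^2=\operatorname{av}|\hat x|^2$.

**Definition 3.1.** The t-product $\mathcal A*\mathcal B$ and the conjugate transpose $\mathcal A^H$ act on each Fourier slice as the corresponding matrix operations. The tubal rank $r$ is the largest rank of a Fourier slice. The skinny t-SVD $\mathcal A=\mathcal U*\mathcal S*\mathcal V^H$, with $\mathcal U,\mathcal V\in\mathbb R^{n\times r\times q}$, consists of SVDs of the slices. The tubal nuclear norm is $\|\mathcal A\|_{\rm TNN}=\operatorname{av}\|\widehat{\mathcal A}(\omega)\|_*$.

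The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. In our examples all Fourier slices have the same rank, so $\mathcal U*\mathcal V^H$ is uniquely determined.

Throughout, $\epsilon\in(0,1]$ is fixed and $N$ is sufficiently large. The positive constants $c,C,C_0$ depend only on parameters declared fixed. "With high probability" means with probability $1-O(1/N)$.

## 4 Theoretical Analysis

Each entry of $\mathcal L_0$ is corrupted independently with probability $\gamma$, giving a tensor $\mathcal X$. We observe $\mathcal X$ on a set $\Omega$ that contains each index independently with probability $\rho\ge1/N$. The expected sample size is $m=\rho n^2q$. The program of [1] is
$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_{\rm TNN}+(\rho N)^{-1/2}\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal L+\mathcal E)=\mathcal P_\Omega(\mathcal X).\tag{1}$$

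### 4.1 Tensor Incoherence Conditions

We separate the two roles of the single incoherence parameter in [1].

**Definition 4.1.** Let $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^H$ have tubal rank $r$, and write $\mathcal U_i=\mathcal U(i,:,:)$. Its standard and joint incoherence are
$$\mu_0=\frac nr\max_i\max\{\|\mathcal U_i\|_F^2,\|\mathcal V_i\|_F^2\},\qquad \mu_1=\frac{n^2q}{r}\,\|\mathcal U*\mathcal V^H\|_\infty^2 .$$

Summing squares over a horizontal or lateral slice gives $\mu_0\le\mu_1$. Together with Cauchy–Schwarz,
$$1\le\mu_0\le\mu_1\le\mu_0^2\,rq.\tag{2}$$
Theorem 4.1 of [1] states that (1) recovers $\mathcal L_0$ with probability $1-o(1)$ if $\gamma$ is at most an absolute constant $c_\gamma$ and
$$\rho\ge C\,\frac{\mu_1r\log^2N}{n}.\tag{3}$$
The factor $\rho$ is missing from the printed statement but is required by the proof; see [1, Section 5.4]. We use (3) only for comparison.

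### 4.2 Main Results

**Definition 4.2 (The example).** Given a parameter $\mu$, put
$$p=(q\mu)^{-1/2},\qquad s=pq=\sqrt{q/\mu},\qquad K=ns,$$
and assume
$$\mu\ge N^\epsilon,\qquad\min(n,K)\ge C_0\log N.\tag{4}$$
Let $u,v\in\mathbb R^{n\times1\times q}$ have independent Poisson($p$) entries, and set
$$\mathcal L_0=u*v^H,\qquad\text{that is,}\qquad(\mathcal L_0)_{ijk}=\sum_{a-b=k}u_{ia}v_{jb}.$$
Let $B=\lceil4/\epsilon\rceil$ and $M=B^3$. Let $\xi$ have independent entries, each equal to $0$ with probability $1-\gamma$ and otherwise uniform on $\mathbb Z_M$. Set $\mathcal X=(\mathcal L_0+\xi)\bmod M$.

Whenever $\|\mathcal L_0\|_\infty<M$, this replaces each entry, with probability $\gamma$, by an independent uniform value in $\{0,\dots,M-1\}$. These values can be drawn in advance, so the corruptions fall within the model of [1].

**Definition 4.3.** An estimator has *coordinate degree at most $D$* if, for each $\Omega$, each of its entries is a sum of functions of at most $D$ observed values. The functions are arbitrary and may depend on $\Omega$ and on all model parameters. An estimator $\mathcal L$ *fails* if
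$$\mathbb E\|\mathcal L-\mathcal L_0\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal L_0\|_F^2.$$

The class contains all polynomials of degree $D$, even after arbitrary entrywise preprocessing such as clipping. Expectations are over the whole model, without conditioning on the event in part (a) below.

**Theorem 4.1.** *Consider the model of Definition 4.2, with $0<\gamma<1$.*

*(a) With high probability, every Fourier slice of $\mathcal L_0$ has rank one, $\|\mathcal L_0\|_\infty<M$, and*
$$\mu_0\le1+C\left(p+\sqrt{\frac{\log N}{\min(n,s)}}+\frac{\log N}{s}\right),\qquad\frac{\mu}{64}\le\mu_1\le C\mu\log^4N.\tag{5}$$

*(b) Put $\theta=M\rho/\gamma$, and suppose that the integer $D\ge1$ satisfies*
$$220\,D^2e^{\sqrt{\theta D}}\,\theta n\le\mu.\tag{6}$$
*Then every estimator $\mathcal L$ of coordinate degree at most $D$ obeys*
$$\mathbb E\|\mathcal L-\mathcal L_0\|_F^2\ge\left(1-\frac{e^{11+2\sqrt{\theta D}}}{\mu}\right)\mathbb E\|\mathcal L_0\|_F^2.\tag{7}$$

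By (2), the standard incoherence in (5) is within a logarithmic factor of the least value compatible with $\mu_1\ge\mu/64$. It is $1+o(1)$ if $\mu\le q/\log^3N$ and $n\ge\log^2N$.

The first corollary locates the sampling threshold. The second includes the fully observed case.

**Corollary 4.2.** *Fix $A\ge1$ and $0<\gamma\le c_\gamma$, and let $N^\epsilon\le\mu\le n$. Every estimator of coordinate degree at most $\log^AN$ fails if*
$$m\le c\,\mu\,nn_3/\log^{2A}N,$$
*whereas (1) is exact with probability $1-o(1)$ if $m\ge C\mu\,nn_3\log^6N$. In particular, for $n^{\Omega(1)}\le n_3\le n$, the choice $\mu=n_3/\log^3N$ gives $\mu_0=1+o(1)$ and a threshold of $nn_3^2$ samples, up to logarithmic factors.*

**Corollary 4.3.** *Fix $\delta>0$ and $0<\gamma<1$. If (4) holds and $\rho n\le\mu N^{-\delta}$, then every estimator of coordinate degree at most*
$$c\min\{N^{\delta/4},\ \rho^{-1}\log^2N\}$$
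*fails. In particular, if $n_3\ge n^{1+\delta}$ and $n\ge\log^2N$, there is an example with $\mu_0=1+o(1)$ on which degree $c\log^2N$ fails at $\rho=1$.*

These failures are not caused by a lack of information.

**Theorem 4.4.** *In the model of Definition 4.2 with $\gamma\le1/4$, an exhaustive search returns $\mathcal L$ such that, with high probability,*
$$\frac{\|\mathcal L-\mathcal L_0\|_F^2}{\|\mathcal L_0\|_F^2}\le C\,\frac{\mu_0\log N}{\rho n}.$$

For the last result we use the planted clique hypothesis $\mathrm{PC}(\pi)$. It asserts the following for every fixed $\delta>0$ and every sequence of sizes with $n_G\to\infty$ and $1\le k_G\le n_G^{1/2-\delta}$: no randomized polynomial-time algorithm finds a random $k_G$-clique planted in $G(n_G,\pi)$ with probability at least $1/2$. The usual case is $\pi=1/2$. Other constant densities are used, for example, in [12].

**Theorem 4.5.** *Fix $\delta,\tau>0$ and $0<\gamma<1/2$, and let $n_3=\lceil n^{2+\delta}\rceil$. Consider the $0/1$ tensors whose Fourier slices all have rank one and for which $\mu_0\le1+\tau$. All entries are observed, each flipped independently with probability $\gamma$. Under $\mathrm{PC}(\gamma/(1-\gamma))$, no polynomial-time algorithm recovers every such tensor with probability at least $2/3$.*

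**Remark 4.1 (Higher rank).** The product $\mu_1r$ in (3) is sharp in the same sense for $2\le r\le n$. Let $F$ consist of $r-1$ columns of the orthonormal discrete cosine matrix. By Hoeffding's inequality, there are a diagonal sign matrix $J$ and a real tube $w$ with Fourier coefficients $\pm1$ such that
$$\|FJF^{\mathsf T}\|_\infty\le C\sqrt{r\log N}/n,\qquad\|w\|_\infty\le C\sqrt{(\log N)/q}.$$
Form the block diagonal tensor with blocks $\mathcal L_0$ and $\big((FJF^{\mathsf T})_{ij}w_k\big)$. On the event of Theorem 4.1(a), it has tubal rank $r$, and $\mu_1r\le C\mu\log^4N$ whenever $\mu\ge r$. The added observations are independent of the first block. Conditioning on them shows that (7) still holds for that block.

### 4.3 Connections with Prior Work

Placing Chen's matrix [6] in one frontal slice gives a hard tensor with $\mu_0>\sqrt n$ and $\mu_1>nn_3$, at $\rho=1$. This is a factor $n_3$ away from (3) and says nothing about bounded $\mu_0$. Theorem 4.1 closes that gap for low-degree estimators and also determines the dependence on $\rho$. Theorem 4.5 with $\gamma=1/3$ uses planted clique at density $1/2$, as Chen does, and lowers $\mu_0$ from $\sqrt n$ to $1+\tau$. By (2) and (3), hardness with bounded $\mu_0$ and small $\gamma$ is impossible for fully observed rank-one matrices.

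If every tube of $u$ and $v$ held exactly one point, recovery would be a synchronization problem over $\mathbb Z_q$. Low-degree bounds for Gaussian multi-frequency synchronization are known for boundedly many frequencies [13] and for $n^{o(1)}$ frequencies [14]. Here the number of frequencies may far exceed $n$, most observed values are exact, and a tube may hold polynomially many points. The last feature lets $\mu_1$ vary while $\mu_0$ stays near one.

Our proof uses the idea of Schramm and Wein [7] of applying Jensen's inequality to the signal alone. In place of their cumulants we use signed measures, which we construct by the classical Kirkwood–Salsburg recursion [15, Chapter 4]. This handles the many pairs of points that contribute to each entry, as well as arbitrary functions of the observed values.

## 5 Proof of Theorem 4.1

### 5.1 Model Randomness

Let $\mathbb V$ be the union of a *left* and a *right* copy of $[n]\times\mathbb Z_q$, so $|\mathbb V|=2N$. A left point $(i,a)$ and a right point $(j,b)$ *generate* the index $(i,j,a-b)$. Each index is generated by exactly $q$ pairs, which are simultaneous cyclic shifts of one another. Given an index and a point, at most one partner generates that index with that point.

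The entries of $u$ and $v$ are the multiplicities of a Poisson process $\Pi$ on $\mathbb V$ with intensity $p$. For an index $t$, the entry $L_t:=(\mathcal L_0)_t$ counts the pairs in $\Pi$ that generate $t$. Hence
$$\mathbb EL_t^2\ge\mathbb EL_t=qp^2=1/\mu.$$

We use the Mecke equation [16, Chapter 4]:
$$\mathbb E\sum_{y_1,\dots,y_d\in\Pi}^{\ne}F(y_1,\dots,y_d,\Pi)=p^d\sum_{y_1,\dots,y_d\in\mathbb V}\mathbb EF(y_1,\dots,y_d,\Pi+y_1+\dots+y_d).\tag{8}$$
The left sum runs over ordered tuples of distinct members of the multiset $\Pi$, and $+$ denotes union of multisets.

### 5.2 Supporting Lemmas

The following lemmas are proved in Appendices A and B.

**Lemma 5.1.** *Let $I\subseteq\mathbb Z_q$ and $p\le1/4$. Let $u_{ia}$, for $i\in[n]$ and $a\in I$, be independent and either all Poisson($p$) or all Bernoulli($p$). Set $u_{ia}=0$ for $a\notin I$. Put $s=p|I|$ and $K=ns$, and assume $\min(n,K)\ge C_0\log N$. With probability at least $1-N^{-10}$, for all $i$ and $\omega$,*
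$$\sum_{i'\ne i}|\hat u_{i'}(\omega)|^2\ge\Big(1-p-C\sqrt{\tfrac{\log N}{\min(n,K)}}\Big)K\ge\frac K2,\tag{9}$$
$$\sum_a\min(u_{ia},B)^2\le s(1+p)+C\big(\sqrt{s\log N}+\log N\big).\tag{10}$$

**Lemma 5.2.** *In Definition 4.2, $\|\mathcal U*\mathcal V^H\|_\infty\le CK^{-1}\log^2N$ with high probability.*

**Proof of Theorem 4.1(a).** An entry of $u$ or $v$ is at least $B$ with probability at most $p^B\le N^{-2}$. The sum defining $L_t$ has $B$ or more nonzero terms with probability at most $(qp^2)^B\le N^{-4}$. By a union bound, with high probability all entries of $u,v$ are below $B$ and $\|\mathcal L_0\|_\infty<B^3=M$.

Let $G$ be the event that these bounds hold, that (9) and (10) hold for both $u$ and $v$, and that $\|u\|_1,\|v\|_1\in[K/2,2K]$. It has high probability. On $G$, each slice $\hat u(\omega)\hat v(\omega)^H$ has rank one and singular value at least $K/2$. We may therefore take
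$$\widehat{\mathcal U}(\omega)=\hat u(\omega)/\|\hat u(\omega)\|_2,\qquad\widehat{\mathcal V}(\omega)=\hat v(\omega)/\|\hat v(\omega)\|_2 .$$
Parseval's identity gives
$$\|\mathcal U_i\|_F^2\le\frac{\|u_i\|_2^2}{\min_\omega\|\hat u(\omega)\|_2^2},\tag{11}$$
and likewise for $\mathcal V$. Inserting (9) and (10) yields the bound on $\mu_0$.

Since $n^2q=\mu K^2$, Lemma 5.2 gives the upper bound on $\mu_1$. The lower bound follows from
$$K/2\le\|\mathcal L_0\|_{\rm TNN}=\langle\mathcal U*\mathcal V^H,\mathcal L_0\rangle\le4K^2\|\mathcal U*\mathcal V^H\|_\infty,$$
where we used $\|\mathcal L_0\|_1=\|u\|_1\|v\|_1$. ∎

### 5.3 Dual Certificates

Fix a target index $t_0$ and a pair $(y_0,z_0)$ that generates it. Put $\alpha=2epD$. Since $\theta N\ge1$ and $p^2N=n/\mu$, condition (6) gives $p^2\le\theta n/\mu\le1/(220D^2)$. Hence $\alpha\le1/2$.

Let $S$ be a set of at most $D$ indices. Write $y\sim z$ if $y$ and $z$ generate an index in $S$. Every point has at most $D$ neighbours under $\sim$.

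A *cover* of $S$ is a set $Q\subseteq\mathbb V$ containing $y_0,z_0$ with two properties:

- every index in $S$ is generated by two points of $Q$;
- every point of $Q$ is joined to $y_0$ or $z_0$ by a $\sim$-path inside $Q$.

Let $\nu(S)$ be the least value of $|Q|-2$ over all covers, with $\nu(S)=\infty$ if there is none. We claim that
$$\nu(S)<\infty\ \Longrightarrow\ \nu(S)\le|S|.\tag{12}$$
View each index $(i,j,k)$ as an edge between row $i$ and column $j$. If a cover exists, then $S\cup\{t_0\}$ is connected. Order $S$ so that each index shares a row or column with $t_0$ or with an earlier index. Start from $\{y_0,z_0\}$. For each index in turn, add the partner that generates it with a point already chosen. This produces a cover with at most $|S|+2$ points, proving (12).

Signed measures on $\mathbb Z_M^S$ form a commutative algebra under convolution, and the total variation norm is submultiplicative. Let $[x]$ denote the point mass at $x$, so the unit is $1=[0]$. Write $L_S=(L_t\bmod M)_{t\in S}$.

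The certificate expresses weighting by $L_{t_0}$ as convolution with a signed measure.

**Lemma 5.3.** *There are signed measures $\kappa_S$ on $\mathbb Z_M^S$, for $|S|\le D$, with the following properties.*

1. *$\mathbb E\big(L_{t_0}[L_S]\big)=\kappa_S\cdot\mathbb E[L_S]$, where the product is convolution.*
2. *If $S\subseteq S'$, then $\kappa_S$ is the marginal of $\kappa_{S'}$. Also $\kappa_\emptyset=1/\mu$.*
3. *$|\kappa_S|\big(\{\ell:\ell_t\ne0\text{ for all }t\in S\}\big)\le2e^2\mu^{-1}\alpha^{\nu(S)}$.*

**Proof.** If $y,z$ generate $t\in S$, let $T_{yz}$ be the point mass at the $t$th unit vector. For all other pairs let $T_{yz}=1$. For a finite list $P$ of points, let $W(P)$ be the product of $T_{yz}$ over unordered pairs of members of $P$. Then $W(\Pi)=[L_S]$.

Define the probability measure $R(P)=\mathbb EW(\Pi+P)$. By (8),
$$\mathbb E\big(L_{t_0}[L_S]\big)=p^2\sum_{(y,z)\text{ generating }t_0}R(y,z).\tag{13}$$

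Separating one point $z$ from a list gives
$$W(\Pi+z+P)=W(\Pi+P)\prod_{z'\in P}T_{zz'}\prod_{y\in\Pi}\big(1+(T_{zy}-1)\big).$$
Expand the last product and apply (8). We obtain the Kirkwood–Salsburg equation
$$R(z,P)=\Big(\prod_{z'\in P}T_{zz'}\Big)\sum_{d\ge0}\frac{p^d}{d!}\sum_{y_1,\dots,y_d\sim z}\ \prod_{l=1}^d(T_{zy_l}-1)\;R(P,y_1,\dots,y_d).\tag{14}$$
The coefficients with a given $d$ have total norm at most $(2pD)^d/d!$, so the series converges absolutely.

Iterate (14), starting from a pair $(y,z)$ in (13). Each step removes the first point of the list and appends a tuple. Call the sequence of appended tuples a *history*, and the product of its coefficients its *weight*. A history is *complete* when the list is empty.

After $J$ steps that append $\nu$ points in total, the list has $2+\nu-J$ members, so $J\le\nu+2$. For given $J$ and $\nu$, the multinomial theorem bounds the total norm of the weights by
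$$\frac{(2pDJ)^\nu}{\nu!}\le(2pD)^\nu\frac{(\nu+2)^\nu}{\nu!}\le e^2\alpha^\nu.\tag{15}$$
Histories that are incomplete after $J$ steps have $\nu\ge J-1$. Since $\|R(P)\|=1$, they contribute at most $e^2\sum_{\nu\ge J-1}\alpha^\nu$, which tends to zero. Complete histories have $J=\nu+2$. Therefore $R(y,z)=\Phi_{yz}R(\emptyset)$, where $\Phi_{yz}$ is the absolutely convergent sum of the weights of all complete histories. Set
$$\kappa_S=p^2\sum_{(y,z)\text{ generating }t_0}\Phi_{yz}.$$
Property 1 now follows from (13).

Taking the marginal from $S'$ to $S$ is an algebra homomorphism. It sends $T_{yz}$ to $1$ when $y,z$ generate an index in $S'\setminus S$. It therefore maps the series for $\kappa_{S'}$ term by term to the series for $\kappa_S$, with the extra histories receiving weight zero. For $S=\emptyset$ we have $\Phi_{yz}=1$ and $\kappa_\emptyset=qp^2=1/\mu$. This proves property 2.

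Finally, suppose the weight of a history charges a vector with no zero coordinate. Then its points generate every index in $S$. Each appended point is adjacent to an earlier point, so after a cyclic shift these points form a cover. Thus $\nu\ge\nu(S)$. Summing (15) over such $\nu$ and multiplying by $qp^2$ gives property 3. ∎

**Proof of Theorem 4.1(b).**

*Step 1: bounding the correlation.* Condition on $\Omega$. Let $f:\mathbb Z_M^\Omega\to\mathbb R$ have coordinate degree at most $D$, and define $g(x)=\mathbb Ef(L_\Omega+x)$. Then $g$ also has coordinate degree at most $D$.

Take the Hoeffding decomposition of $g$ under the product law of $\xi$:
$$g=\sum_{S\subseteq\Omega,\ |S|\le D}g_S .$$
Here $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The identity holds pointwise because the law of $\xi$ has full support. Orthogonality and Jensen's inequality give
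$$\sum_S\mathbb Eg_S(\xi)^2=\mathbb Eg(\xi)^2\le\mathbb Ef(\mathcal X)^2.\tag{16}$$

Put $\bar g_S(\ell)=\mathbb Eg_S(\ell+\xi)$. This vanishes if $\ell_t=0$ for some $t\in S$. Each value of $\xi_t$ has probability at least $\gamma/M$, so
$$|\bar g_S(\ell)|^2\le\mathbb Eg_S(\ell+\xi)^2\le(M/\gamma)^{|S|}\,\mathbb Eg_S(\xi)^2.\tag{17}$$

We claim that
$$\mathbb E\big(L_{t_0}f(\mathcal X)\big)=\sum_S\int\bar g_S\,d\kappa_S.\tag{18}$$
Both sides are linear in $f$, so we may assume that $f$ depends only on a set $S'$ of at most $D$ coordinates. By property 1, the left side equals $\int\mathbb Eg(\ell+\xi)\,d\kappa_{S'}(\ell)$. Expanding $g=\sum_{S\subseteq S'}g_S$ and using property 2 gives (18).

The term $S=\emptyset$ in (18) is $\mu^{-1}\mathbb Ef(\mathcal X)$. Put $x=L_{t_0}-1/\mu$. Property 3, (16), (17) and Cauchy–Schwarz yield
$$\big(\mathbb E\,xf(\mathcal X)\big)^2\le\Xi(\Omega)\,\mathbb Ef(\mathcal X)^2,\qquad\Xi(\Omega)=\frac{4e^4}{\mu^2}\sum_{S\subseteq\Omega,\ |S|\le D}\Big(\frac M\gamma\Big)^{|S|}\alpha^{2\nu(S)}.$$
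Completing the square gives $\mathbb E(f(\mathcal X)-x)^2\ge\mathbb Ex^2-\Xi(\Omega)$. Apply this to the $t_0$ entry of the estimator minus $1/\mu$, and average over $\Omega$. Since $\mathbb P(S\subseteq\Omega)=\rho^{|S|}$, the mean squared error at $t_0$ is at least
$$\mathbb EL_{t_0}^2-\frac{1+4e^4\Sigma}{\mu^2},\qquad\text{where}\quad\Sigma=\sum_{|S|\le D}\theta^{|S|}\alpha^{2\nu(S)}.\tag{19}$$

*Step 2: counting covers.* There are at most $(2N)^\nu/\nu!$ sets of $\nu+2$ points containing $y_0,z_0$. Each generates at most $\beta=(\nu+2)^2/4$ indices. By (12), a set $S$ with $\nu(S)=\nu$ consists of $\nu+j$ of these indices for some $0\le j\le D$. Hence
$$\Sigma\le\sum_{\nu\ge0}\frac{(2N\alpha^2\theta\beta)^\nu}{(\nu!)^2}\sum_{j=0}^D\frac{(\theta\beta)^j}{j!}.$$
We have $\beta^\nu/(\nu!)^2\le4^{-\nu}e^{2\nu+4}$. Since $j!\le D^j$ for $j\le D$, we also have
$$\sum_{j=0}^D\frac{(\theta\beta)^j}{j!}\le\sum_{j\ge0}\frac{(\theta\beta D)^j}{(j!)^2}\le e^{2\sqrt{\theta\beta D}}=e^{(\nu+2)\sqrt{\theta D}}.$$
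Using $N\alpha^2=4e^2D^2n/\mu$, we obtain
$$\Sigma\le e^{4+2\sqrt{\theta D}}\sum_{\nu\ge0}\Big(2e^4D^2e^{\sqrt{\theta D}}\,\frac{\theta n}\mu\Big)^\nu\le2e^{4+2\sqrt{\theta D}}.$$
The last step uses (6) and $2e^4<110$.

Insert this bound into (19), and use $\mathbb EL_{t_0}^2\ge1/\mu$ and $1+8e^8<e^{11}$. Summing over $t_0$ proves (7). ∎

### 5.4 Proofs of Two Corollaries

In Corollary 4.2 we have $n\ge N^\epsilon$ and $K\ge\sqrt N$, so (4) holds. Take $D=\lfloor\log^AN\rfloor$. The bound on $m$ gives $\rho\le c\mu/(nD^2)\le c/D^2$. For small $c$, this implies both $\theta D\le1$ and (6). The factor in (7) is then $1-O(N^{-\epsilon})$. The claim about (1) follows from (3) and (5).

In Corollary 4.3, choose $c$ so small that $e^{\sqrt{\theta D}}\le N^{\min(\delta,\epsilon)/4}$. The left side of (6) is then $O(\mu N^{-\delta/4})$, and the factor in (7) is $1-O(N^{-\epsilon/2})$. For the last assertion take $\mu=q/\log^3N$. Then $\mu\ge\sqrt N$, $K\ge n$ and $n/\mu\le N^{-\delta/(2+\delta)}\log^3N$. The first assertion therefore applies with a smaller $\delta$. ∎

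## 6 Proofs of Theorems 4.4 and 4.5

### 6.1 Exhaustive Search

Let $\mathfrak F$ consist of the tensors $u'*v'^H$ with all entries below $M$, where $u',v'$ have nonnegative integer entries and $\|u'\|_1,\|v'\|_1\le2K$. Then $|\mathfrak F|\le(N+1)^{4K}$, and $\mathcal L_0\in\mathfrak F$ on the event $G$. Return a member of $\mathfrak F$ that agrees with the largest number of observations.

Condition on $u,v$ satisfying $G$, and let a candidate differ from $\mathcal L_0$ in $d$ entries. Let $\Delta$ be its number of agreements minus that of $\mathcal L_0$. The $d$ entries contribute independently. Each gives $+1$ with probability at most $\rho/4$ and $-1$ with probability at least $3\rho/4$. Therefore
$$\mathbb P(\Delta\ge0)\le\mathbb E2^\Delta\le(1+\rho/4-3\rho/8)^d\le e^{-\rho d/8}.$$
By a union bound, with high probability the output differs from $\mathcal L_0$ in at most $CK\rho^{-1}\log N$ entries, each by less than $M$.

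Since $\|\mathcal L_0\|_F^2\ge\|\mathcal L_0\|_1\ge K^2/4$, the relative squared error is at most $C\log N/(\rho K)$. Finally, (2) and (5) give $\mu_0\ge\sqrt{\mu_1/q}\ge n/(8K)$. ∎

### 6.2 Reduction from Planted Clique

We store the adjacency matrix along the tubes by Kronecker substitution. As in [6], edges are then deleted at random to make the noise symmetric.

Put $d=\lfloor\sqrt q\rfloor$, $s=\lceil\log^2N\rceil$ and $\pi=\gamma/(1-\gamma)$. Take a planted clique instance with $n_G=2nd$ and $k_G=2ns$. Since $n_G\asymp n^{2+\delta/2}$ and $k_G=n^{1+o(1)}$, these sizes fall under $\mathrm{PC}(\pi)$.

Label the vertices by the left points $(i,a)$ and the right points $(j,-db)$, where $i,j\in[n]$ and $0\le a,b<d$. Distinct left–right pairs generate distinct indices $(i,j,a+db)$. Let $u,v$ be the indicators of the clique on the two sides. Then $\mathcal L_0=u*v^H$ is a $0/1$ tensor, and its support consists of the indices generated by pairs of clique vertices.

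The clique indicator has the law of independent Bernoulli($s/d$) variables conditioned on having sum $k_G$. This value is the mode of the sum, so the conditioning event has probability at least $1/(n_G+1)\ge1/(3N)$. The conclusions of Lemma 5.1 thus hold for $u$ and $v$ with probability $1-O(N^{-9})$. By (9)–(11), all Fourier slices then have rank one and $\mu_0=1+o(1)$.

Construct $\mathcal X$ independently at each index:

- if the index is generated by an edge, draw a Bernoulli($1-\gamma$) value;
- if it is generated by a non-edge, put $0$;
- if it is generated by no pair of vertices, draw a Bernoulli($\gamma$) value.

Because $\pi(1-\gamma)=\gamma$, given the clique each entry of $\mathcal X$ differs from $\mathcal L_0$ independently with probability $\gamma$. A recovery algorithm would return $\mathcal L_0$ with probability at least $2/3-o(1)$. As $u,v\ne0$, the support of $\mathcal L_0$ reveals the clique, contradicting $\mathrm{PC}(\pi)$. ∎

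## 7 Conclusions

For square frontal slices and polynomially large joint incoherence, the guarantee of Jiang and Ng can be improved by at most logarithmic factors within polylogarithmic coordinate degree. At tubal rank one and almost perfect standard incoherence, a constant corruption rate costs these estimators a factor of about $n_3$ in sample size.

Two questions remain open. Our reduction needs $n_3\ge n^{2+\delta}$, so the sharp threshold is established only for low-degree estimators. We have also not determined the threshold for very unbalanced frontal slices, such as those arising in the video experiments of [1].

## A Proof of Lemma 5.1

Write $\hat u_i(\omega)=z+Z$, where $z$ is the mean, and put $\sigma^2=\mathbb E|Z|^2\ge s(1-p)$. For Poisson and Bernoulli variables the fourth cumulant is at most the variance. Hence $\mathbb E|Z|^4\le3\sigma^4+\sigma^2$. For $Y=|\hat u_i(\omega)|^2$ it follows that
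$$\mathbb EY=|z|^2+\sigma^2\ge s(1-p),\qquad\mathbb EY^2\le8(|z|^4+3\sigma^4+\sigma^2)\le24(\mathbb EY)^2+8\,\mathbb EY.$$
In particular, $(\mathbb EY)^2/\mathbb EY^2\ge c\min(1,s)$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give
$$\mathbb P\Big(\sum_{i'\ne i}|\hat u_{i'}(\omega)|^2\le(1-\eta)(n-1)\mathbb EY\Big)\le\exp\Big(-\frac{\eta^2(n-1)(\mathbb EY)^2}{2\,\mathbb EY^2}\Big)\le e^{-c\eta^2\min(n,K)}.$$
Take $\eta=C\sqrt{\log N/\min(n,K)}$. A union bound over the $N$ pairs $(i,\omega)$ proves (9) when $C_0$ is large.

The variables $\min(u_{ia},B)^2$ are bounded by $B^2$, have mean at most $p+p^2$, and have variance at most $B^4p$. Bernstein's inequality and a union bound prove (10). ∎

## B Proof of Lemma 5.2

Let $G$ be the event from Section 5.2. If $s\le\log N$, then on $G$ the bounds (9)–(11) give $\|\mathcal U_i\|_F^2,\|\mathcal V_j\|_F^2\le CK^{-1}\log N$. Cauchy–Schwarz finishes this case.

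Assume $s>\log N$. On $G$ we have $\|u_i\|_1,\|v_j\|_1\le Cs$ and $\|\mathcal V_j\|_F^2\le C/n$. Fix $(i,j,k)$ and put
$$F=(\mathcal U*\mathcal V^H)_{ijk}=\operatorname{av}\big(\widehat{\mathcal U}_i\,\overline{\widehat{\mathcal V}_j}\,\omega^{-k}\big).$$
There are at most $N^2$ indices. It therefore suffices to show that $G$ and $|F|>CK^{-1}\log^2N$ occur together with probability $O(N^{-10})$.

We use Freedman's inequality [17] on real and imaginary parts. It says that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2bx))$.

**Step 1: conditioning.** Condition on all tubes other than $u_i,v_j$, and on the totals $s_1=\|u_i\|_1$ and $s_2=\|v_j\|_1$. We may assume that $s_1,s_2\le Cs$, that
$$c_\omega:=\sum_{i'\ne i}|\hat u_{i'}(\omega)|^2\ge K/2\quad\text{for all }\omega,$$
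and that the same holds for $v$. Otherwise $G$ fails.

The points $a_1,\dots,a_{s_1}$ of $u_i$ are now independent and uniform in $\mathbb Z_q$, and
$$\widehat{\mathcal U}_i(\omega)=\psi_\omega\Big(\sum_l\omega^{a_l}\Big),\qquad\psi_\omega(z)=\frac z{\sqrt{|z|^2+c_\omega}}.$$
Shifting every $a_l$ by one preserves the law and multiplies $\widehat{\mathcal U}_i(\omega)$ by $\omega$. Its mean is therefore zero for $\omega\ne1$, while at $\omega=1$ it is constant. The same holds for $\widehat{\mathcal V}_j$.

Let $\widetilde U,\widetilde V$ be these two functions with the value at $\omega=1$ set to zero. They are exactly the centred versions. The frequency $\omega=1$ contributes at most $Cs^2/(qK)\le C/K$ to $F$. It remains to bound
$$\widetilde F=\operatorname{av}\big(\widetilde U\,\overline{\widetilde V}\,\omega^{-k}\big).$$

**Step 2: martingale differences.** Reveal the $a_l$ one at a time, and write $\widetilde U=\sum_ld_l$ for the Doob decomposition. Then
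$$d_l(\omega)=\phi_\omega(\omega^{a_l})-\mathbb E_{a_l}\phi_\omega(\omega^{a_l}),$$
where $\phi_\omega$ is an average of translates of $\psi_\omega$ that depends on $a_1,\dots,a_{l-1}$.

The map $z\mapsto z/\sqrt{1+|z|^2}$ has bounded first and second real derivatives. After rescaling by $\sqrt{c_\omega}$, the first two derivatives of $\phi_\omega$ along the unit circle are at most $C/\sqrt K$. Consequently
$$|d_l(\omega)|\le C/\sqrt K.\tag{20}$$
Moreover, on the unit circle $\phi_\omega(\zeta)=\sum_{h\in\mathbb Z}\phi_{\omega,h}\zeta^h$, with $|\phi_{\omega,h}|\le C/(h^2\sqrt K)$ for $h\ne0$.

Let $w(\omega)$ be a fixed function. For $h\ne0$ the map $\omega\mapsto\omega^h$ is at most $|h|$-to-one. Orthogonality of characters and Cauchy–Schwarz give
$$\mathbb E_{a_l}\big|\operatorname{av}(\phi_{\omega,h}\,w\,\omega^{ha_l})\big|^2\le\frac{|h|}q\operatorname{av}|\phi_{\omega,h}w|^2\le\frac{C\operatorname{av}|w|^2}{|h|^3qK}.$$
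The term $h=0$ cancels in $d_l$, and centring does not increase second moments. Since $\sum_{h\ne0}|h|^{-3/2}$ converges, Minkowski's inequality yields
$$\mathbb E_{a_l}|\operatorname{av}(d_lw)|^2\le\frac{C\operatorname{av}|w|^2}{qK}.\tag{21}$$
The differences of $\widetilde V$ also satisfy (20) and (21).

**Step 3: bounding all possible increments.** Let $w$ be independent of $v_j$, with $\max|w|\le C/\sqrt K$. By (20) and (21), $\operatorname{av}(\overline{\widetilde V}w)$ is a martingale sum with increments at most $C/K$. Its total conditional variance is at most $Cs/(qK^2)\le C/K^2$. Freedman's inequality gives
$$|\operatorname{av}(\overline{\widetilde V}w)|\le CK^{-1}\log N\tag{22}$$
except with probability $N^{-20}$.

Apply this to $w=\omega^{-k}d_l$, for each $l\le s_1$, with the actual values of $a_1,\dots,a_{l-1}$ and each of the $q$ possible values of $a_l$. There are at most $CN^2$ such functions, all independent of $v_j$. Hence (22) holds for all of them except with probability $CN^{-18}$.

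**Step 4: summing the increments.** Now condition also on $v_j$. We may assume $\operatorname{av}|\widetilde V|^2\le\|\mathcal V_j\|_F^2\le C/n$, since otherwise $G$ fails. Then
$$\widetilde F=\sum_l\operatorname{av}\big(d_l\,\overline{\widetilde V}\,\omega^{-k}\big)$$
is a martingale sum. By (21), its total conditional variance is at most $Cs/(qKn)=C/(n^2q)\le C/K^2$.

Stop the martingale before the first $l$ for which some value of $a_l$ would violate (22). This rule depends only on $v$ and $a_1,\dots,a_{l-1}$. The stopped process is thus a martingale with increments at most $CK^{-1}\log N$. By Freedman's inequality, its absolute value is at most $CK^{-1}\log^2N$ except with probability $N^{-20}$. By Step 3, it equals $\widetilde F$ except with probability $CN^{-18}$. This proves the lemma. ∎
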